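\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\IW}{\mathrm{IW}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\nS}[1]{\lVert #1\rVert_S}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{Exponential Forgetting in Inverse Wishart Autoregressions:\\
A Short Proof by Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the conditional mean of the inverse Wishart
autoregressive process of Fox and West forgets its initial value exponentially
fast. The original analysis uses one argument for large degrees of freedom and
another for parameters that share eigenvectors. Both are replaced here by a
single inequality, which bounds a quadratic form by a weighted average of two
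numbers. The proof applies to every valid parameter value, gives an explicit
rate, and makes the approximation for large degrees of freedom uniform in time.
We also derive the other theorems on the model, and correct the condition for
the sequence of variance matrices to be time-reversible.
\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 62M10; secondary 60J05, 62H99.

\noindent\emph{Keywords:} Exponential forgetting, Inverse Wishart distribution,
Multivariate stochastic volatility, Time reversibility.

\section{Introduction}

Stationary models for a changing variance matrix are useful wherever volatility
tends to return to a long-run level, as in financial returns or multichannel
brain recordings. For such a model one would like to know: (i) its marginal
distribution; (ii) its one-step forecast; and (iii) how quickly longer-range
forecasts lose track of the starting value.

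\citet{FW} study these questions for their first-order inverse Wishart
autoregression, or IW-AR(1). This is a Markov chain of $q\times q$ variance
matrices $\Sigma_t$ with marginal mean $S$, autoregressive matrix $F$ and degree
of freedom parameter $n$. They state six theorems without singling one out. We
take the main result to be the one with which their theory concludes, the
exponential forgetting of $\Sigma_0$ by $E[\Sigma_t\mid\Sigma_0]$. It rests on a
one-step formula (their Theorem~3.3) and comes in two parts. Their Theorem~3.5
expands the conditional mean as $n\to\infty$. Their Theorem~3.6 gives
convergence to $S$ at fixed $n$, provided that $F$, $S$ and $\Sigma_0$ share
eigenvectors. We know of no later proof for this model.

The proof given here uses the fact that $V=S-FSF'$ is positive definite. When
$u'Su=1$, the numbers $u'FSF'u$ and $u'Vu$ are non-negative and add to one, and
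a step of the mean recursion is bounded by an average with these two weights.
Both parts follow in a few lines, with no assumption on eigenvectors. The norm
we use is familiar from the theory of positive linear maps, but no result of
that theory is needed.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} states the
results, numbered to match those of \citet{FW}; the main one is
Theorem~\ref{thm:main}. Section~\ref{sec:related} compares the argument with
earlier work and Section~\ref{sec:final} comments on its scope. Proofs are
appended, and none relies on a result of \citet{FW}. A reader interested only in
the main theorem needs just Appendices~\ref{app:mean} and~\ref{app:main}.

Throughout, a prime denotes transposition, and $X\preceq Y$ means that $Y-X$ is
non-negative definite.

\section{The First-Order Inverse Wishart Process}\label{sec:model}

\subsection{Construction}

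Write $\IW_p(d,K)$ for the distribution on positive definite $p\times p$
matrices with density proportional to $|X|^{-(d+2p)/2}\exp\{-\tr(X^{-1}K)/2\}$,
where $d>0$ and $K$ is positive definite. We use two textbook facts
\citep{Dawid,Muirhead}. If $X\sim\IW_p(d,K)$ and $A$ is a $k\times p$ matrix of
rank $k$, then
\begin{equation}\label{eq:facts}
AXA'\sim\IW_k(d,AKA'),\qquad\text{and}\qquad E[X]=K/(d-2)\ \text{ when } d>2.
\end{equation}

Fix a real $n>0$ and $q\times q$ matrices $F$ and $S$ such that $S$ and
$V=S-FSF'$ are positive definite. As in \citet{FW}, this is a standing
assumption. Since $V$ is a Schur complement, it says exactly that the scale
matrix in
\begin{equation}\label{eq:joint}
\begin{pmatrix}\Sigma_{t-1}&\phi_t'\\ \phi_t&\Sigma_t\end{pmatrix}
\sim\IW_{2q}\left(n+2,\;n\begin{pmatrix}S&SF'\\ FS&S\end{pmatrix}\right)
\end{equation}
is positive definite. The IW-AR(1) process with parameters $(n,F,S)$ is the
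Markov chain whose transition law is that of $\Sigma_t$ given $\Sigma_{t-1}$ in
eqn.~\eqref{eq:joint}.

\subsection{Innovations}

The transition can be written as
\begin{equation}\label{eq:ar}
\Sigma_t=\Psi_t+\Upsilon_t\Sigma_{t-1}\Upsilon_t',\qquad
\Upsilon_t=F+\Psi_t^{1/2}Z_t(nS)^{-1/2}.
\end{equation}
Here $\Psi_t\sim\IW_q(n+q+2,nV)$, the $q\times q$ matrix $Z_t$ has independent
standard normal entries, and $\Psi_t$ and $Z_t$ are independent of each other
and of the past. This is the innovations form from which \citet{FW} work. It is
an instance of the classical partition of an inverse Wishart matrix, verified
for completeness in Appendix~\ref{app:innov}. It defines the chain from any
non-negative definite $\Sigma_0$. Put
\[
c=\frac{n}{n+q},\qquad \varepsilon=1-c=\frac{q}{n+q},
\]
so that $E[\Psi_t]=cV$ by eqn.~\eqref{eq:facts}.

\subsection{The Scalar Case}\label{sec:scalar}

For $q=1$, with $(\Sigma_t,F,S)=(\sigma_t,f,s)$, taking expectations in
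eqn.~\eqref{eq:ar} gives
\[
E[\sigma_t\mid\sigma_{t-1}]-s=\{f^2+(1-f^2)\varepsilon\}(\sigma_{t-1}-s).
\]
The coefficient is an average of $1$ and $\varepsilon$ that puts positive weight
on $\varepsilon$, so it is less than one. The general proof makes the same
observation in each direction of $\mathbb R^q$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Stationarity}

\begin{theorem}\label{thm:stat}
Started from $\Sigma_0\sim\IW_q(n+2,nS)$, the process is strictly stationary
with mean $S$.
\end{theorem}

\begin{proof}
By eqn.~\eqref{eq:facts}, both diagonal blocks in eqn.~\eqref{eq:joint} have the
law $\IW_q(n+2,nS)$, whose mean is $S$. This law is therefore invariant for the
chain.
\end{proof}

\subsection{Reversibility}

\begin{theorem}\label{thm:rev}
The distribution in eqn.~\eqref{eq:joint} is unchanged by exchanging the two
block rows and the two block columns if and only if $FS=SF'$. The stationary
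sequence $\{\Sigma_t\}$ is time-reversible if and only if $FS=SF'$ or $FS=-SF'$.
\end{theorem}

The proof is in Appendix~\ref{app:rev}. \citet{FW} state the condition $FS=SF'$
alone. Their proof takes reversibility to mean that the forward and backward
parameters agree, which is the first assertion above. For $\{\Sigma_t\}$ itself
the second sign must be allowed. For example, $S=I_2$ and
$F=\frac12\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ give a
reversible sequence with $FS\ne SF'$.

\subsection{Conditional Mean}

\begin{theorem}\label{thm:mean}
We have $E[\Sigma_t\mid\Sigma_{t-1}]=m(\Sigma_{t-1})$, where
\begin{equation}\label{eq:mean}
m(X)=FXF'+\frac{n+\tr(S^{-1}X)}{n+q}\,V.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:mean}. Since $FSF'+V=S$, we have $m(S)=S$, and
so
\begin{equation}\label{eq:centered}
m(S+D)-S=FDF'+\frac{\tr(S^{-1}D)}{n+q}\,V .
\end{equation}

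\subsection{Changes of Basis and Principal Components}

\begin{theorem}\label{thm:basis}
For any invertible $A$, the sequence $A\Sigma_tA'$ is an IW-AR(1) process with
parameters $(n,AFA^{-1},ASA')$ and innovations $A\Upsilon_tA^{-1}$ and
$A\Psi_tA'$.
\end{theorem}

The proof is in Appendix~\ref{app:basis}. If $F=URU'$ and $S=UQU'$, with $U$
orthogonal and $R,Q$ diagonal, then $A=U'$ gives the principal component process
of \citet{FW}. Its parameters are $(n,R,Q)$, so its marginal law and conditional
mean are read off from Theorems~\ref{thm:stat} and~\ref{thm:mean}.

\subsection{Exponential Forgetting}

For symmetric $X$, define
\[
\nS{X}=\max_{u'Su=1}|u'Xu|,\qquad\text{and let}\qquad
\kappa=\min_{u'Su=1}u'Vu .
\]
Thus $\nS{X}$ is the spectral norm of $S^{-1/2}XS^{-1/2}$. Also $0<\kappa\le1$,
because $V$ is positive definite and $V\preceq S$.

\begin{theorem}\label{thm:main}
Let $M_t=E[\Sigma_t\mid\Sigma_0]$ and $\delta=\nS{\Sigma_0-S}$. For every $n>0$
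and $t\ge0$,
\begin{align}
\nS{M_t-S}&\le(1-c\kappa)^t\,\delta,\label{eq:forget}\\
\nS{M_t-S-F^t(\Sigma_0-S)(F')^t}&\le\frac{q}{n+q}\,\delta.\label{eq:approx}
\end{align}
In particular, $M_t\to S+F^t(\Sigma_0-S)(F')^t$ as $n\to\infty$. If the entries
of $S$ and $S^{-1}$ are at most $\lambda$ in absolute value, then, entry by
entry,
\begin{equation}\label{eq:FWform}
M_t=F^t\Sigma_0(F')^t+c\,\{S-F^tS(F')^t\}+O(n^{-1}),
\end{equation}
with an implied constant depending only on $q$, $\lambda$ and $\Sigma_0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The last two assertions are Theorem~3.5
of \citet{FW}, now uniformly in $t$ and $F$. Eqn.~\eqref{eq:forget} gives
exponential forgetting at every fixed $n$.

\paragraph{Cases of Equality}
If $F=fI$ and $\Sigma_0$ is a multiple of $S$, then eqn.~\eqref{eq:centered}
shows that eqn.~\eqref{eq:forget} is an equality for all $t$. This includes the
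scalar case of Section~\ref{sec:scalar}. If also $f=0$, then
eqn.~\eqref{eq:approx} is an equality at $t=1$.

\paragraph{Shared Eigenvectors}
Theorem~3.6 of \citet{FW} is the following special case, derived in
Appendix~\ref{app:shared}.

\begin{corollary}\label{cor:shared}
Let $F=URU'$, $S=U\diag(\xi)U'$ and $\Sigma_0=U\diag(\theta_0)U'$. Here $U$ is
orthogonal, $R=\diag(\rho_1,\dots,\rho_q)$ with all $|\rho_i|<1$, and the vectors
$\xi$ and $\theta_0$ have positive entries. Let $\xi_{-1}$ have entries
$1/\xi_i$, and put
\[
\alpha=c(I-R^2)\xi,\qquad B=R^2+(n+q)^{-1}(I-R^2)\xi\xi_{-1}' .
\]
Then $I-B$ is invertible and $M_t=U\diag(\theta_t)U'$, where
\[
\theta_t=\alpha+B\theta_{t-1}
=B^t\theta_0+\sum_{\tau=0}^{t-1}B^\tau\alpha
=B^t\theta_0+(I-B)^{-1}(I-B^t)\alpha .
\]
Moreover, $\theta_t\to\xi$ exponentially fast.
\end{corollary}

\section{Related Approaches}\label{sec:related}

\paragraph{The Original Arguments}
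\citet{FW} compute eqn.~\eqref{eq:mean} one entry at a time. They obtain
eqn.~\eqref{eq:FWform} by an induction that carries an $O(n^{-1})$ term through
entrywise estimates involving $F$, $S$, $S^{-1}$ and $\Sigma_0$. For
Corollary~\ref{cor:shared} they start afresh: they diagonalize the recursion,
bound the eigenvalues of the diagonal-plus-rank-one matrix $B$, sum a matrix
geometric series, and evaluate $(I-B)^{-1}\alpha$ to identify the limit. Here,
centering at $S$ identifies the limit in advance, and the one
inequality~\eqref{eq:average} replaces both the entrywise estimates and the
eigenvalue bound. Our proofs of Theorems~\ref{thm:stat} and~\ref{thm:basis}, and
of the first assertion of Theorem~\ref{thm:rev}, are essentially theirs, and we
claim no simplification for these.

\paragraph{Stability of Positive Maps}
The right side of eqn.~\eqref{eq:centered} is a linear map $L(D)$ that preserves
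non-negative definiteness, and $S-L(S)=cV$ is positive definite. It is classical
that such a map has spectral radius below one. \citet{Stein} treats maps of the
form $D\mapsto FDF'$, and \citet{Schneider} treats general positive maps using
the Krein--Rutman theorem. \citet[Section~4.2]{BFS} use a criterion of this kind
for multivariate GARCH models. The qualitative content of eqn.~\eqref{eq:forget}
could therefore also be deduced from that theory, although a spectral radius
bound alone does not give eqn.~\eqref{eq:approx}. Our choice of norm comes from
another known principle, that a positive map attains its norm at the identity
\citep[the Russo--Dye theorem; see][Chapter~2]{Bhatia}, with $S$ in the role of
the identity. What we add is the observation that, for this model, the principle
reduces to a two-term average which also controls the error for large $n$.

\section{Final Comments}\label{sec:final}

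The proof of Theorem~\ref{thm:main} uses only the independence in
eqn.~\eqref{eq:ar}, the mean of $\Psi_t$, and the first two moments of $Z_t$. The
theorem therefore holds for other innovation distributions with these moments.
The inverse Wishart form enters the argument for the marginal law and for time
reversal, but is not otherwise needed for forgetting.

\appendix

\section{Proofs of the Results in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:mean}}\label{app:mean}

We have $E[Z_t]=0$ and $E[Z_tYZ_t']=\tr(Y)I$ for any fixed matrix $Y$. Hence
eqn.~\eqref{eq:ar} gives
\[
E[\Sigma_t\mid\Sigma_{t-1}=X,\ \Psi_t]=FXF'+\{1+n^{-1}\tr(S^{-1}X)\}\Psi_t .
\]
Averaging over $\Psi_t$, whose mean is $nV/(n+q)$, gives eqn.~\eqref{eq:mean}.
\qed

\subsection{Proof of Theorem~\ref{thm:basis}}\label{app:basis}

The sequence $A\Sigma_tA'$ is Markov, since $X\mapsto AXA'$ is a bijection.
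Multiply the matrix in eqn.~\eqref{eq:joint} by $\diag(A,A)$ on the left and by
its transpose on the right. By eqn.~\eqref{eq:facts} and the identity
$AFSA'=(AFA^{-1})(ASA')$, the result satisfies eqn.~\eqref{eq:joint} with
parameters $(n,AFA^{-1},ASA')$. The innovations are
$\Upsilon_t=\phi_t\Sigma_{t-1}^{-1}$ and
$\Psi_t=\Sigma_t-\phi_t\Sigma_{t-1}^{-1}\phi_t'$ (Appendix~\ref{app:innov}), and
these become $A\Upsilon_tA^{-1}$ and $A\Psi_tA'$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $u'Su=1$ and put $v=u'Vu\in[\kappa,1]$. Then $(F'u)'S(F'u)=1-v$. So, for
every symmetric $X$ and real $a$,
\begin{equation}\label{eq:average}
|u'(FXF'+aV)u|\le(1-v)\nS{X}+v|a| .
\end{equation}

Put $D_t=M_t-S$. Since $m$ is affine, iterated expectation gives
$M_t=m(M_{t-1})$. By eqn.~\eqref{eq:centered},
\[
D_t=FD_{t-1}F'+a_tV,\qquad a_t=\frac{\tr(S^{-1}D_{t-1})}{n+q}.
\]
A trace is at most $q$ times the spectral norm in absolute value, so
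$|a_t|\le\varepsilon\nS{D_{t-1}}$. As $1-v+v\varepsilon=1-cv\le1-c\kappa$,
eqn.~\eqref{eq:average} gives $\nS{D_t}\le(1-c\kappa)\nS{D_{t-1}}$. This proves
eqn.~\eqref{eq:forget}, and shows that $|a_t|\le\varepsilon\delta$ for all $t$.

The error $W_t=D_t-F^tD_0(F')^t$ satisfies $W_t=FW_{t-1}F'+a_tV$ with $W_0=0$.
If $\nS{W_{t-1}}\le\varepsilon\delta$, then eqn.~\eqref{eq:average} bounds
$|u'W_tu|$ by an average of two numbers that are at most $\varepsilon\delta$, so
$\nS{W_t}\le\varepsilon\delta$. This proves eqn.~\eqref{eq:approx}, and with it
the limit as $n\to\infty$.

It remains to restate this bound as eqn.~\eqref{eq:FWform}. The remainder there
is
\[
N_t=W_t+\varepsilon\{S-F^tS(F')^t\}.
\]
Iterating $FSF'\preceq S$ gives $0\preceq F^tS(F')^t\preceq S$, so
$\nS{N_t}\le\varepsilon(\delta+1)$. Hence
\[
|N_{t,ij}|\le(S_{ii}S_{jj})^{1/2}\nS{N_t}\le q\lambda(\delta+1)/n,
\]
where $\delta\le1+\tr(S^{-1}\Sigma_0)\le1+\lambda\sum_{i,j}|\Sigma_{0,ij}|$.
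\qed

\subsection{Proof of Corollary~\ref{cor:shared}}\label{app:shared}

Here $V=U\diag\{(I-R^2)\xi\}U'$, so eqn.~\eqref{eq:mean} reads
$m(U\diag(\theta)U')=U\diag(\alpha+B\theta)U'$. This gives the recursion for
$\theta_t$ and its iterated form. Eqn.~\eqref{eq:forget} becomes
\[
\max_i|\theta_{t,i}/\xi_i-1|\le(1-c\kappa)^t\delta,
\]
so $\theta_t\to\xi$ exponentially fast. Adding the $i$th unit vector to
$\theta_0$ adds the $i$th column of $B^t$ to $\theta_t$ and leaves the limit
unchanged. Thus $B^t\to0$. It follows that $I-B$ is invertible and
$\sum_{\tau<t}B^\tau=(I-B)^{-1}(I-B^t)$. \qed

\subsection{Proof of Theorem~\ref{thm:rev}}\label{app:rev}

By eqn.~\eqref{eq:facts}, exchanging the blocks in eqn.~\eqref{eq:joint}
exchanges $FS$ and $SF'$ in the scale matrix. The scale matrix is $n$ times the
mean and so is determined by the distribution. This proves the first assertion.

For the second, the change of basis in Theorem~\ref{thm:basis} preserves
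reversibility and replaces $FS$ by $AFSA'$. We may therefore assume $S=I$, and
the condition to be proved becomes $F'=\pm F$. Write $P_F$ for the stationary law
of $(\Sigma_0,\Sigma_1)$. Exchanging blocks shows that $(\Sigma_1,\Sigma_0)$ has
law $P_{F'}$, so the chain is reversible exactly when $P_F=P_{F'}$. Multiplying
eqn.~\eqref{eq:joint} on both sides by $\diag(I,-I)$ changes the sign of $F$ and
leaves the diagonal blocks alone. Hence $P_F=P_{-F}$, and $F'=\pm F$ is
sufficient.

Conversely, suppose $P_F=P_{F'}$. The conditional means in eqn.~\eqref{eq:mean}
for $F$ and for $F'$ then agree at almost every positive definite $X$. Being
affine, they agree at every symmetric $X$:
\[
FXF'+\frac{n+\tr X}{n+q}(I-FF')=F'XF+\frac{n+\tr X}{n+q}(I-F'F).
\]
Taking $X=0$ gives $FF'=F'F$, and therefore $FXF'=F'XF$ for all symmetric $X$.
Taking $X=uu'$ gives $Fu=\pm F'u$ for each $u$. So $\mathbb R^q$ is the union of
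$\ker(F-F')$ and $\ker(F+F')$. A vector space is never the union of two proper
subspaces, so $F'=F$ or $F'=-F$. \qed

\section{Derivation of the Innovations Form}\label{app:innov}

This calculation is classical \citep{Dawid,Muirhead}. Let $\Delta$ be the random
matrix in eqn.~\eqref{eq:joint} and $nK$ its scale matrix. Change variables to
$\Sigma=\Sigma_{t-1}$, $\Upsilon=\phi_t\Sigma^{-1}$ and
$\Psi=\Sigma_t-\Upsilon\Sigma\Upsilon'$. The matrices $\Sigma$ and $\Psi$ range
freely over the positive definite cone, and $\Upsilon$ over all $q\times q$
matrices. We have $d\Delta=|\Sigma|^q\,d\Sigma\,d\Upsilon\,d\Psi$,
$|\Delta|=|\Sigma||\Psi|$ and
\[
\Delta^{-1}=\begin{pmatrix}\Sigma^{-1}&0\\0&0\end{pmatrix}
+\begin{pmatrix}-\Upsilon'\\ I\end{pmatrix}\Psi^{-1}
\begin{pmatrix}-\Upsilon& I\end{pmatrix}.
\]
Consequently
\[
\tr(\Delta^{-1}K)=\tr(\Sigma^{-1}S)+\tr(\Psi^{-1}V)
+\tr\{\Psi^{-1}(\Upsilon-F)S(\Upsilon-F)'\}.
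\]
Now put $Z=\Psi^{-1/2}(\Upsilon-F)(nS)^{1/2}$, so that
$d\Upsilon\propto|\Psi|^{q/2}\,dZ$ for fixed $\Psi$. The density of
$(\Sigma,\Psi,Z)$ is then proportional to
\[
|\Sigma|^{-(n+2+2q)/2}e^{-n\tr(\Sigma^{-1}S)/2}\;\cdot\;
|\Psi|^{-(n+2+3q)/2}e^{-n\tr(\Psi^{-1}V)/2}\;\cdot\;e^{-\tr(ZZ')/2}.
\]
The three matrices are therefore independent, $\Psi\sim\IW_q(n+q+2,nV)$, and $Z$
has independent standard normal entries. This is eqn.~\eqref{eq:ar}.

\end{document}
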